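\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\begin{IEEEproof}[#1]}{\end{IEEEproof}}

\newcommand{\Ksc}{K_{\mathrm{sc}}}
\newcommand{\KDK}{K_{\mathrm{DK}}}
\newcommand{\pc}{p_{\mathrm{c}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Single-Letter Strong Converse Exponents for the Binary Adder Channel and, Near Capacity, for Positive Full-Rank Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong converse exponent of a discrete memoryless channel is given by the equivalent formulas of Arimoto and of Dueck and K\"orner. For multiple-access channels, the corresponding converse does not readily single-letterize, because conditioning on past outputs makes the inputs dependent. We show that it does whenever independence can be restored by degrading the output of a tilted channel. This determines the exponent in a neighborhood of the entire capacity region for every channel with positive transition probabilities and linearly independent rows, with any number of senders. Examples show that neither the rank condition nor the restriction to a neighborhood can be dropped. The same idea gives the exponent of the two-sender binary adder channel in closed form at all rate pairs, and that of histogram channels with any number of senders at all equal rates. Along the way, we prove the conjecture of Ajjanagadde and Polyanskiy that uniform distributions maximize the R\'enyi entropy, of any order in $[0,1]$, of a sum of two independent binary vectors.
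\end{abstract}

\section{Introduction}
Let $W$ be a discrete memoryless multiple-access channel (MAC) with $k$ senders. Its input alphabets $\cX_1,\dots,\cX_k$ are finite and have at least two letters each, and its output alphabet $\cY$ is finite. We view $W$ as a matrix with rows indexed by $\cX:=\cX_1\times\dots\times\cX_k$, and write $\cC$ for its capacity region \cite{ElGamalKim}. Logarithms are natural.

For a rate vector $R=(R_1,\dots,R_k)$, let $\pc^\star(n,R)$ be the largest average probability of decoding all messages correctly, over codes of blocklength $n$ with $M_i\ge e^{nR_i}$ messages for sender $i$. Concatenating codes shows that $\pc^\star$ is supermultiplicative in $n$, so the strong converse exponent
\begin{equation*}
\Ksc(R):=\lim_{n\to\infty}-\frac1n\log \pc^\star(n,R)
\end{equation*}
exists. For $k=1$, Arimoto \cite{Arimoto} bounded it from below, Omura \cite{Omura} bounded it from above, and Dueck and K\"orner \cite{DK} determined it. Joudeh and Tan \cite{JT} recently found the exact range in which Omura's bound is tight. They also identified a critical rate above capacity, beyond which the exponent equals $R-C_\infty(W)$, where $C_\infty(W):=\log\sum_y\max_xW(y|x)$.

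Much less is known for $k\ge2$. The strong converse is due to Dueck \cite{Dueck} and Ahlswede \cite{Ahlswede}, whose wringing arguments remove the dependence between the inputs approximately. Kosut \cite{Kosut} refined wringing to obtain a second-order term of order $\sqrt n$. The exact second-order term of the weighted sum rate was found in \cite{Second} for positive channels whose outputs reveal enough about their inputs. These results do not determine $\Ksc$ at a fixed rate outside $\cC$.

There is a natural candidate. For a law $Q$ on $\cX\times\cY$ that vanishes wherever $W$ does, put
\begin{align*}
\Delta(Q)&:=D(Q\,\|\,Q_{X_1}\times\dots\times Q_{X_k}\times W),\\
r_i(Q)&:=I(X_i;X_{>i},Y),
\end{align*}
where $X_{>i}:=(X_{i+1},\dots,X_k)$. Reordering the senders gives other vectors $r(Q)$. Let $\cA$ be the convex hull of the points $(\Delta(Q),r(Q))$ over all $Q$ and all orderings. This set is compact, and we define
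\begin{equation}
\KDK(R):=\min_{(d,r)\in\cA}\Big\{d+\sum_i|R_i-r_i|^+\Big\},
\label{eq:KDK}
\end{equation}
where $|t|^+:=\max\{0,t\}$. For $k=1$ this is the Dueck--K\"orner exponent. A covering argument gives $\Ksc\le\KDK$, and the question is when equality holds.

Arimoto's method reduces this question to the additivity of a R\'enyi-type information maximized over independent inputs. Ajjanagadde and Polyanskiy \cite{AP} proposed this route for the binary adder channel $Y=X_1+X_2$. They conjectured that
\begin{equation}
H_s(X_1^n+X_2^n)\le nH_s\big(\tfrac14,\tfrac12,\tfrac14\big),\qquad s\in[0,1],
\label{eq:AP}
\end{equation}
for all independent $X_1^n,X_2^n\in\{0,1\}^n$, where $H_s$ is the R\'enyi entropy of order $s$, and they proved special cases. The difficulty is that induction on $n$ conditions on the first output, after which the remaining inputs are dependent.

Our approach is to forget part of the first output, just enough to make the inputs independent again. Concavity shows that forgetting can only increase the quantity to be bounded. An auxiliary variable that creates conditional independence was used by Ozarow \cite{Ozarow} for multiple descriptions, and a related device appears in the dependence balance bounds of Hekstra and Willems \cite{HW}. Here the variable is constructed under a tilted law, and is chosen afresh at each step of the induction.

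\subsubsection*{Contributions}
We prove the following.
\begin{itemize}
\item[(i)] If $W$ has positive entries and linearly independent rows, then $\Ksc=\KDK$ in a neighborhood of $\cC$ (Theorem~\ref{thm:rank}). This covers almost every MAC with $|\cY|\ge|\cX|$.
\item[(ii)] For channels that output the histogram of their inputs, $\Ksc=\KDK$ at all equal rates, and at all rate pairs when $k=2$ (Theorem~\ref{thm:hist}). In particular, we prove \eqref{eq:AP} and compute the exponent and critical rates of the binary adder channel (Corollary~\ref{cor:adder}).
\item[(iii)] Equality can fail far from $\cC$ for a positive channel of full row rank, and arbitrarily close to $\cC$ for a positive channel of lower rank (Section~\ref{sec:examples}).
\end{itemize}

\section{A Criterion for $\Ksc=\KDK$}
We begin with achievability. Under maximum-likelihood decoding, a code with codeword tuples $x^n(m)$ has
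\begin{equation}
\pc=\frac1{M_1\cdots M_k}\sum_{y^n}\max_mW^n(y^n|x^n(m)).
\label{eq:ML}
\end{equation}
A good code above capacity must therefore cover many outputs. We cover them as in multiple description coding and coordination \cite{EGC,CPC}. For every ordering of the senders, the chain rule gives
\begin{equation}
\Delta(Q)=\sum_ir_i(Q)-H(Y)-\E\log W(Y|X).
\label{eq:chain}
\end{equation}

\begin{lemma}\label{lem:ach}
For every MAC and every $R$, $\Ksc(R)\le\KDK(R)$.
\end{lemma}
\begin{proof}
The function $\Ksc$ is nondecreasing in each rate. Repeating every codeword of one sender $N$ times divides \eqref{eq:ML} by $N$, so $\Ksc$ is $1$-Lipschitz in each rate. It is convex by concatenation. Hence it suffices to show that $\Ksc(r(Q))\le\Delta(Q)$.

Fix $\epsilon>0$ and draw independent codebooks, the $i$th having $\lceil e^{n(r_i(Q)+\epsilon)}\rceil$ words with i.i.d.\ letters of law $Q_{X_i}$. Let $Y^n\sim Q_Y^n$ be independent of them. For $i=k,\dots,1$ in turn, look for a word of sender $i$ that is jointly typical with $Y^n$ and the words already chosen. By the covering lemma \cite[Lemma~3.3]{ElGamalKim}, each step succeeds with probability tending to one, because the rate exceeds $I(X_i;X_{>i},Y)$.

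Thus, for large $n$, some codebooks cover at least $e^{n(H(Y)-\epsilon)}$ outputs, each with likelihood at least $e^{n(\E\log W(Y|X)-\epsilon)}$. Substitute into \eqref{eq:ML}, use \eqref{eq:chain}, and let $\epsilon\to0$.
\end{proof}

\subsection{The dual domain}
Write $|t|^+=\max_{0\le\rho\le1}\rho t$ in \eqref{eq:KDK}. The minimax theorem for bilinear functions gives
\begin{align}
\KDK(R)&=\max_{\rho\in[0,1]^k}\{\rho\cdot R+E(\rho)\},\label{eq:dual}\\
E(\rho)&:=\min_{(d,r)\in\cA}\{d-\rho\cdot r\}.\notag
\end{align}
The function $E$ is concave and continuous, and $E(0)=0$.

We now express $E$ in Gallager's form. Fix $\rho\in[0,1)^k$, put $s_i:=1-\rho_i$, and label the senders so that
\begin{equation}
0<s_1\le\dots\le s_k\le1.
\label{eq:order}
\end{equation}
For a law $\mu$ on $\cX$ and a function $f\ge0$, set $f_0:=f$ and
\begin{equation}
f_i(x_{>i}):=\Big(\sum_{x_i}\mu(x_i|x_{>i})f_{i-1}(x_i,x_{>i})^{1/s_i}\Big)^{s_i}.
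\label{eq:partial}
\end{equation}
We call these the partial norms of $f$, and write $\|f\|_\mu:=f_k$. For a product law $P=P_1\times\dots\times P_k$, let
\begin{equation*}
G_\rho(P,W):=\sum_y\|W(y|\cdot)\|_P,
\end{equation*}
and let $G_\rho(W)$ be its maximum over product laws. By continuity, this is also the supremum over positive product laws.

Let $P$ be positive, and let $f^y_i$ be the partial norms of $W(y|\cdot)$ under $P$. The \emph{tilted law} $Q^P$ is defined by
\begin{equation}
\begin{aligned}
Q^P(y)&:=f_k^y/G_\rho(P,W),\\
Q^P(x_i|x_{>i},y)&:=P_i(x_i)\,(f^y_{i-1}/f^y_i)^{1/s_i}.
\end{aligned}
\label{eq:tilt}
\end{equation}
Conditioning events with $f_i^y=0$ have probability zero. Whenever $W(y|x)>0$, telescoping gives
\begin{equation}
\frac{W(y|x)}{G_\rho(P,W)}=Q^P(y)\prod_i\Big(\frac{Q^P(x_i|x_{>i},y)}{P_i(x_i)}\Big)^{s_i}.
\label{eq:tele}
\end{equation}

\begin{lemma}\label{lem:dual}
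For $\rho\in[0,1)^k$, we have $E(\rho)=-\log G_\rho(W)$ and
\begin{equation}
\pc^\star(n,R)\le e^{-n\rho\cdot R}\,G_\rho(W^n).
\label{eq:oneshot}
\end{equation}
\end{lemma}
\begin{proof}
Exchanging two adjacent senders in the ordering preserves the sum of their coordinates of $r(Q)$, and cannot decrease the coordinate of the sender moved earlier. Hence the ordering \eqref{eq:order} minimizes $\Delta(Q)-\rho\cdot r(Q)$. For this ordering, \eqref{eq:chain} and \eqref{eq:tele} yield
\begin{align}
&\Delta(Q)-\rho\cdot r(Q)+\sum_is_iD(Q_{X_i}\|P_i)\notag\\
&\quad=-\log G_\rho(P,W)+D(Q_Y\|Q^P_Y)\notag\\
&\qquad+\sum_is_iD(Q_{X_i|X_{>i}Y}\|Q^P_{X_i|X_{>i}Y}|Q).
\label{eq:identity}
\end{align}
Taking $Q=Q^P$ gives $E(\rho)\le-\log G_\rho(P,W)$. Letting $P_i\to Q_{X_i}$ for fixed $Q$ gives $E(\rho)\ge-\log G_\rho(W)$.

For \eqref{eq:oneshot}, let $P_i$ be uniform on the $M_i'\le M_i$ distinct codewords of sender $i$. Since $\|f\|_P\ge f(x)\prod_iP_i(x_i)^{s_i}$ for every $x$, \eqref{eq:ML} gives
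\begin{equation}
\pc\le G_\rho(W^n)\prod_i\frac{(M_i')^{s_i}}{M_i},
\label{eq:distinct}
\end{equation}
which implies \eqref{eq:oneshot}.
\end{proof}

The bound \eqref{eq:oneshot} is a mixed-norm version of Arimoto's converse \cite{Arimoto,PV}. It matches \eqref{eq:dual} if $G_\rho(W^n)\le G_\rho(W)^n$ at a maximizing $\rho$.

\subsection{Separation through the output}
Call a law $Q$ on $\cX\times\cY$ \emph{separable through the output} if there is a random variable $V$, generated from $Y$ alone, such that $X_1,\dots,X_k$ are conditionally independent given $V$. The next lemma allows us to replace $Y$ by $V$.

\begin{lemma}\label{lem:concave}
Under \eqref{eq:order}, the map $\mu\mapsto\|f\|_\mu$ is concave on the set of all laws on $\cX$.
\end{lemma}
\begin{proof}
Since $s_k\le1$, it suffices to show that $\|f\|_\mu^{1/s_k}$ is concave. For $k=1$ it is linear. For $k\ge2$ it equals
\begin{equation*}
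\sum_{x_k}\mu(x_k)\Big(\|f(\cdot,x_k)\|_{\mu(\cdot|x_k)}^{1/s_{k-1}}\Big)^{s_{k-1}/s_k}.
\end{equation*}
By induction, the expression in parentheses is concave in $\mu(\cdot|x_k)$. So is its power, because $s_{k-1}/s_k\le1$. Each summand is therefore the perspective of a concave function, and is concave in $\mu$.
\end{proof}

\begin{proposition}\label{prop:crit}
Fix $\rho\in[0,1)^k$, and suppose that $Q^P$ is separable through the output for every positive product law $P$. Then, for every MAC $W'$ with $k$ senders,
\begin{equation}
G_\rho(W\times W')\le G_\rho(W)\,G_\rho(W').
\label{eq:mult}
\end{equation}
Consequently, for all $n$ and $R$,
\begin{equation}
\pc^\star(n,R)\le e^{-n(\rho\cdot R+E(\rho))}.
\label{eq:conv}
\end{equation}
\end{proposition}
\begin{proof}
Let $\bar P=\prod_i\bar P_i(x_i,x_i')$ be a positive input law for $W\times W'$. Let $P$ be its $x$-marginal, and put $Q:=Q^P$. For each $y$ with $Q(y)>0$, define
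\begin{equation*}
\mu_y(x,x'):=Q(x|y)\prod_i\bar P_i(x_i'|x_i).
\end{equation*}
By \eqref{eq:tilt}, the conditional law under $\mu_y$ of the $i$th pair $(x_i,x_i')$, given the later pairs, is $\bar P_i(x_i,x_i')(f^y_{i-1}/f^y_i)^{1/s_i}$. Induction on $i$ in \eqref{eq:partial} then shows that, for any $g\ge0$, the $i$th partial norm of $W(y|\cdot)g$ under $\bar P$ is $f_i^y$ times that of $g$ under $\mu_y$. Take $i=k$ and $g=W'(y'|\cdot)$, and sum over $(y,y')$. This gives
\begin{equation}
\frac{G_\rho(\bar P,W\times W')}{G_\rho(P,W)}=\E\sum_{y'}\|W'(y'|\cdot)\|_{\mu_Y},
\label{eq:split}
\end{equation}
where $Y\sim Q_Y$.

Now let $V$ separate $Q$, and put $\nu_v:=\E[\mu_Y|V=v]$. Since $V$ is generated from $Y$ alone,
\begin{equation*}
\nu_v(x,x')=Q(x|v)\prod_i\bar P_i(x_i'|x_i).
\end{equation*}
This law is a product across the senders, and so is its $x'$-marginal $P'_v$. By Lemma~\ref{lem:concave} and Jensen's inequality given $V$, the right side of \eqref{eq:split} is at most
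\begin{equation*}
\E\sum_{y'}\|W'(y'|\cdot)\|_{\nu_V}=\E\,G_\rho(P'_V,W')\le G_\rho(W').
\end{equation*}
This proves \eqref{eq:mult}. Taking $W'=W^{n-1}$, inducting on $n$, and applying Lemma~\ref{lem:dual} gives \eqref{eq:conv}.
\end{proof}

\section{Main Results}
We first apply the criterion to channels of full row rank.

\begin{theorem}\label{thm:rank}
Let $W$ have positive entries and linearly independent rows. Then there are $\rho_0\in(0,1)$ and $\delta>0$ such that:
\begin{itemize}
\item[(a)] \eqref{eq:mult} and \eqref{eq:conv} hold for all $\rho\in[0,\rho_0]^k$;
\item[(b)] for every $R$ within distance $\delta$ of $\cC$,
\begin{equation*}
\Ksc(R)=\KDK(R),
\end{equation*}
and $\pc^\star(n,R)\le e^{-n\KDK(R)}$ for all $n$.
\end{itemize}
\end{theorem}

The theorem does not require the optimal input laws to be unique or to have full support. It applies along the whole boundary of $\cC$, including corners and time-sharing faces.

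\begin{proof}
\emph{Part (a).} We verify the hypothesis of Proposition~\ref{prop:crit}. For a positive product law $P$, define the $|\cX|\times|\cY|$ matrix
\begin{align*}
A(x,y)&:=G_\rho(P,W)\,Q^P(x,y)/P(x)\\
&\phantom{:}=W(y|x)\prod_i(f^y_{i-1}/f^y_i)^{\rho_i/s_i}.
\end{align*}
Every partial norm $f_i^y$ lies between the smallest entry of $W$ and one. Thus $A\to W$ as $\rho\to0$. This limit, like those below, is uniform in $P$ and in the ordering. Consequently, the row sums $m(x):=\sum_yA(x,y)$ tend to one. Moreover, since $W$ has full row rank, the right inverse $A^+:=A^{\mathsf T}(AA^{\mathsf T})^{-1}$ exists and is bounded for small $\rho$.

We write $m$ as an average of product functions close to one, much as one shows that quantum states near the maximally mixed state are separable \cite{Braunstein}. For $a\in\cX$, put $e_a:=|\cX|(m(a)-1)$. Choose $a$ uniformly from $\cX$. Then choose $\sigma\in\{\pm1\}^k$ uniformly subject to $\prod_i\sigma_i=\operatorname{sgn}e_a$, with $\operatorname{sgn}0:=1$. Let $\pi$ be the law of $v:=(a,\sigma)$, and set
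\begin{equation*}
B_v(x):=\prod_i\big(1+\sigma_i|e_a|^{1/k}\,\ind\{x_i=a_i\}\big).
\end{equation*}
The product of any nonempty proper subset of the signs has mean zero. Hence the average of $B_v(x)$ over $\sigma$ is $1+e_a\ind\{x=a\}$, and averaging over $a$ gives
\begin{equation}
\sum_v\pi(v)B_v=m.
\label{eq:average}
\end{equation}
Also, $B_v\to1$ as $\rho\to0$. Define
\begin{equation*}
T(v|y):=\pi(v)\big(1+[A^+(B_v-m)](y)\big).
\end{equation*}
By \eqref{eq:average}, $\sum_vT(v|y)=1$. Since $A^+$ is bounded and $B_v-m\to0$, there is $\rho_0>0$ such that $T$ and all factors of $B_v$ are positive for $\rho\in[0,\rho_0]^k$. Generate $V$ from $Y$ through the channel $T$. Because $AA^+$ is the identity,
\begin{equation*}
\sum_yA(x,y)T(v|y)=\pi(v)B_v(x).
\end{equation*}
Therefore $Q^P(x|v)$ is proportional to $P(x)B_v(x)$, which is a product across the senders.

\emph{Part (b).} We show that near $\cC$ the maximum in \eqref{eq:dual} is attained in $[0,\rho_0]^k$. Fix $\rho$ with $\max_i\rho_i=\rho_0$, ordered as in \eqref{eq:order}, and put $\gamma:=\max_{R\in\cC}\rho\cdot R$. The rows of $W$ are distinct, so every sender can achieve a positive rate, and $\gamma>0$. The maximum is attained at a successive decoding corner \cite{ElGamalKim}: there is a product law $P$ such that $Q:=P\times W$ satisfies $\gamma=\rho\cdot r(Q)$. Since $\Delta(Q)=0$, we have $E(\rho)\le-\gamma$.

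Suppose that equality holds. Apply \eqref{eq:identity} with the alphabets restricted to the support of $P$. Its left side is $-\gamma$, while $-\log G_\rho(P,W)\ge E(\rho)=-\gamma$. It follows that $Q=Q^P$ and $\log G_\rho(P,W)=\gamma$. Comparing \eqref{eq:tele} with Bayes' rule gives
\begin{equation*}
\sum_i\rho_i\log\frac{Q(x_i|x_{>i},y)}{P_i(x_i)}=\gamma
\end{equation*}
for all $y$ and all $x$ in the support of $P$, because $W$ is positive. For a fixed $y$, however, we can choose $x_k,\dots,x_1$ in turn so that every ratio is at most one. This contradicts $\gamma>0$.

Thus $\rho\cdot R+E(\rho)<0$ whenever $R\in\cC$ and $\max_i\rho_i=\rho_0$. By compactness, the same holds for all $R$ within some distance $\delta>0$ of $\cC$. This function of $\rho$ is concave and vanishes at zero, so it is also negative when $\max_i\rho_i>\rho_0$. Part (a) therefore applies at a maximizer of \eqref{eq:dual}, and Lemma~\ref{lem:ach} completes the proof.
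\end{proof}

\subsection{Histogram channels}
For some channels, independence can be restored at every tilt. In the \emph{histogram channel}, each of the $k$ senders chooses a letter from $\{1,\dots,q\}$, and the output $y=(y_1,\dots,y_q)$ records how often each letter was chosen. This is the noiseless multi-frequency channel with intensity information of Chang and Wolf \cite{CW}. For $q=2$ it is the binary adder channel with $k$ senders.

Write $\theta^y:=\prod_a\theta_a^{y_a}$ for a vector $\theta\ge0$. For a law $p$ on the letters, let $b_p(y):=\binom ky p^y$ be the multinomial law. Put
\begin{equation*}
\bar H_s:=\max_pH_s(b_p)=\max_p\frac1{1-s}\log\sum_yb_p(y)^s.
\end{equation*}

\begin{theorem}\label{thm:hist}
The histogram channel has the following properties.
\begin{itemize}
\item[(a)] For $s\in(0,1)$, every $n$, and all independent inputs $X_1^n,\dots,X_k^n$, we have $H_s(Y^n)\le n\bar H_s$.
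\item[(b)] At equal rates $R_1=\dots=R_k=\bar R$,
\begin{equation}
\Ksc=\KDK=\sup_{0<s<1}(1-s)(k\bar R-\bar H_s).
\label{eq:hist}
\end{equation}
\item[(c)] If $k=2$, then $\Ksc(R)=\KDK(R)$ for every $R$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Part (a).} We induct on $n$, the case $n=0$ being trivial. By continuity, assume that the input laws are positive. Let $P_i$ be the law of the first letter of sender $i$, and put $p:=\frac1k\sum_iP_i$ and $b:=b_p$.

For every $c>0$ there is a positive random variable $\xi$ with $\E\xi^j=(j!)^c$ for all integers $j\ge0$ \cite{Berg}. (The logarithm of an exponential variable is infinitely divisible.) Take $c=1-s$ and independent copies $\xi_1,\dots,\xi_q$. Then
\begin{equation*}
b(y)^{s-1}=(k!)^{-c}\,\E\prod_a(\xi_ap_a^{-c})^{y_a}.
\end{equation*}
Since $\theta^y$ is homogeneous of degree $k$ in $\theta$, rescaling gives a measure $\lambda$ on $\{\theta>0:\theta\cdot p=1\}$ with
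\begin{equation*}
b(y)^{s-1}=\int\theta^y\,\lambda(d\theta).
\end{equation*}
On this set, $\sum_yb(y)\theta^y=(\theta\cdot p)^k=1$. In particular, $\lambda$ has total mass $\sum_yb(y)^s\le e^{(1-s)\bar H_s}$.

Let $Z(y,y')$ be the joint law of the first output $y$ and the remaining outputs $y'$. Jensen's inequality, with weights $b(y)\theta^y$, gives
\begin{align}
\sum_yZ(y,y')^s&=\int\sum_yb(y)\theta^y\Big(\frac{Z(y,y')}{b(y)}\Big)^s\lambda(d\theta)\notag\\
&\le\int\Big(\sum_y\theta^yZ(y,y')\Big)^s\lambda(d\theta).
\label{eq:jensen}
\end{align}
If the first letters are $x_1,\dots,x_k$, then $\theta^y=\prod_i\theta_{x_i}$. Multiplication by $\theta^y$ thus reweights each sender separately, and
\begin{equation*}
\sum_y\theta^yZ(y,y')=Z_\theta(y')\prod_i(\theta\cdot P_i),
\end{equation*}
where $Z_\theta$ is the output law of $k$ independent inputs of length $n-1$. By the arithmetic--geometric mean inequality, $\prod_i(\theta\cdot P_i)\le(\theta\cdot p)^k=1$. Summing \eqref{eq:jensen} over $y'$ and applying the induction hypothesis to $Z_\theta$ gives
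\begin{equation*}
\sum_{y,y'}Z(y,y')^s\le e^{(1-s)\bar H_s}\,e^{(n-1)(1-s)\bar H_s}.
\end{equation*}

\emph{Part (b).} The function $E$ is concave and symmetric in the senders. At equal rates, the maximum in \eqref{eq:dual} is therefore attained with all $\rho_i$ equal. For $\rho_i=1-s\in(0,1)$, we have $\log G_\rho(P,W^n)=(1-s)H_s(Y^n)$, because the channel is deterministic. The bound in part (a) is attained by i.i.d.\ inputs, so $\log G_\rho(W^n)=n(1-s)\bar H_s$. The claim follows from Lemmas~\ref{lem:ach} and~\ref{lem:dual} and the continuity of $E$.

\emph{Part (c).} Fix $\rho\in[0,1)^2$, ordered as in \eqref{eq:order}, and a positive $P$. Put $u:=P_1^{s_1/s_2}$ and $w:=P_2$, and identify $y$ with the unordered pair of inputs. By \eqref{eq:tilt},
\begin{equation*}
Q^P(x_1,x_2)\propto u(x_1)w(x_2)\,z(x_1,x_2)^{-\rho_2},
\end{equation*}
where $z(a,a'):=u(a)w(a')+u(a')w(a)$ for $a\ne a'$, and $z(a,a):=u(a)w(a)$. If $\rho_2=0$, this law is already a product. Otherwise, let $\theta_t(a):=w(a)^{-\rho_2}e^{-tu(a)/w(a)}$. The integral
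\begin{equation*}
\frac1{\Gamma(\rho_2)}\int_0^\infty\theta_t(a)\theta_t(a')\,t^{\rho_2-1}\,dt
\end{equation*}
equals $z(a,a')^{-\rho_2}$ for $a\ne a'$, and $2^{-\rho_2}z(a,a)^{-\rho_2}$ for $a=a'$. We fill the deficit on the diagonal by adding point masses at the indicator functions of single letters. This gives a measure $\lambda$ with
\begin{equation*}
z(a,a')^{-\rho_2}=\int\theta(a)\theta(a')\,\lambda(d\theta)
\end{equation*}
for all $a,a'$. Given $Y=\{a,a'\}$, draw $V=\theta$ from the law $z(a,a')^{\rho_2}\theta(a)\theta(a')\lambda(d\theta)$. Given $V=\theta$, the inputs have a law proportional to $u(x_1)\theta(x_1)\,w(x_2)\theta(x_2)$, and so are independent. Hence Proposition~\ref{prop:crit} applies for every $\rho\in[0,1)^2$. Continuity of $E$ and Lemma~\ref{lem:ach} finish the proof.
\end{proof}

\subsection{Critical rates above capacity}
By \eqref{eq:ML}, every MAC satisfies $\Ksc(R)\ge\sum_iR_i-C_\infty(W)$. This \emph{endpoint plane} is the counterpart of the endpoint line in \cite{JT}. For the histogram channel, $C_\infty(W)=\log|\cY|$. The objective in \eqref{eq:hist} is concave in $s$, and as $s\to0$ it equals
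\begin{equation*}
k\bar R-\log|\cY|-s\Big(k\bar R+\max_p\frac1{|\cY|}\sum_y\log b_p(y)\Big)+o(s).
\end{equation*}
The uniform $p$ attains this maximum. At equal rates, the exponent thus lies on the endpoint plane if and only if $\bar R\ge R_\star$, where
\begin{equation}
R_\star=\log q-\frac1{k|\cY|}\sum_y\log\binom ky .
\label{eq:critical}
\end{equation}

\section{Examples}\label{sec:examples}
\subsection{The binary adder channel}
Let $Y=X_1+X_2$ with $X_1,X_2\in\{0,1\}$. Write $L:=\log2$, and let $h$ be the binary entropy function.

\begin{corollary}\label{cor:adder}
Inequality \eqref{eq:AP} holds. Moreover, with $S:=\min\{R_1,L\}+\min\{R_2,L\}$,
\begin{equation*}
\Ksc(R_1,R_2)=|R_1-L|^++|R_2-L|^++\kappa(S),
\end{equation*}
where
\begin{equation*}
\kappa(S):=\begin{cases}
0,&S\le\frac32L,\\
L-h(2-S/L),&\frac32L\le S\le\frac53L,\\
S-\log3,&S\ge\frac53L.
\end{cases}
\end{equation*}
\end{corollary}
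\begin{proof}
Fix $s\in(0,1)$. By Theorem~\ref{thm:hist}(a), \eqref{eq:AP} follows once we show that the uniform $p$ attains $\bar H_s$. Write $p=(e^t,e^{-t})/(2\cosh t)$ with $t\ge0$. The claim becomes
\begin{equation*}
F(t):=(2+2^s)\cosh^{2s}t-2\cosh(2st)-2^s\ge0.
\end{equation*}
We have $F(0)=0$ and, with $\tau:=\tanh t$,
\begin{align*}
F'(t)&=2s\,\cosh^{2s}t\,\big((2+2^s)\tau-\phi(\tau)\big),\\
\phi(\tau)&:=(1+\tau)^{2s}-(1-\tau)^{2s}.
\end{align*}
Since $\phi(0)=0$ and $\phi''$ has constant sign on $(0,1)$, the ratio $\phi(\tau)/\tau$ is monotone. Its limits at the endpoints are $4s$ and $4^s$, and both are at most $2+2^s$. Hence $F'\ge0$. The orders $s=0$ and $s=1$ follow by continuity.

For the converse, apply \eqref{eq:distinct} with $s_1=s_2=s$ and $M_i'\le\min\{M_i,2^n\}$. Using \eqref{eq:AP}, and continuity at the endpoints, we get for $s\in[0,1]$
\begin{equation*}
\Ksc-\sum_i|R_i-L|^+\ge(1-s)S-\log(2\cdot4^{-s}+2^{-s}).
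\end{equation*}
Take $s=1$ in the first range of $S$, and $s=0$ in the third. In the second, put $\alpha:=2-S/L$ and choose $s$ so that $2^s/(2+2^s)=\alpha$. The logarithm then equals $h(\alpha)+(1-\alpha)L-sS$, so the right side is $L-h(\alpha)$.

For achievability, let $X_1,X_2$ be uniform bits that differ with probability $\alpha$. Then $\Delta=L-h(\alpha)$, and the two orderings give $r=(L,(1-\alpha)L)$ and its mirror image. Hence $\cA$ contains $(L-h(\alpha),r)$ for every $r\in[0,L]^2$ with $r_1+r_2=(2-\alpha)L$. In the three ranges of $S$, use $\alpha=\frac12$, $2-S/L$, and $\frac13$, respectively, in \eqref{eq:KDK}.
\end{proof}

The exponent therefore lies on the endpoint plane $R_1+R_2-\log3$ exactly when
\begin{equation*}
R_1\ge\tfrac23L,\qquad R_2\ge\tfrac23L,\qquad R_1+R_2\ge\tfrac53L.
\end{equation*}

\begin{remark}
Both thresholds of \cite{JT} appear at equal rates $\bar R$. The first is $R_\star=\frac56L$, in agreement with \eqref{eq:critical}. For the second, consider the Omura-type exponent $\min\{d:(d,r)\in\cA,\ r\ge R\}$. The construction above shows that it is tight for $\bar R\le R_\star$. For $\bar R>R_\star$, \eqref{eq:chain} shows that it is tight if and only if $(\bar R,\bar R)$ is a mixture of vectors $r(Q)$ with $Y$ uniform. Such a $Q$ has
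\begin{equation*}
r_1+r_2=2h\big(\tfrac{1+\beta}3\big)-\tfrac13h(\beta),
\end{equation*}
where $\beta:=Q(X_1=1|Y=1)$. This function of $\beta$ is convex and symmetric about $\frac12$, with range $[\frac53L,2h(\frac13)]$. Mixing $Q$ with its mirror image equalizes the two coordinates. The Omura-type exponent is thus tight precisely for $\bar R\le R^\star:=h(\frac13)$.
\end{remark}

\subsection{A gap far from capacity}
The restriction to a neighborhood in Theorem~\ref{thm:rank} is needed. The reason is that the senders can share a codebook, as in the common-layer schemes of \cite{ZB,CPC}.

Let $k=2$ and let all three alphabets be $\{1,2,3\}$. If the inputs agree, the output is uniform on the other two letters. Otherwise it is uniform on all three. Put $R_1=R_2=\log\frac32$. A single random codebook of rate slightly above $\log\frac32$ contains, for most $y^n$, a word that differs from $y^n$ in every position. Giving this codebook to both senders and using \eqref{eq:ML} yields $\Ksc(R)\le\log\frac32$.

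Every $Q$ satisfies $H(Y)+\E\log W(Y|X)\le\log\frac32$. By \eqref{eq:KDK} and \eqref{eq:chain}, $\KDK(R)\ge\log\frac32$. Equality would require a mixture with $r\le R$ in which every component has $Y$ uniform and $X_1=X_2\ne Y$. In such a component no input letter has probability above $\frac23$, so
\begin{align*}
r_1+r_2&=H(X_1)+I(X_1;Y)\\
&\ge h(\tfrac13)+\log\tfrac32>R_1+R_2.
\end{align*}
Hence $\Ksc(R)<\KDK(R)$.

Now enlarge the output alphabet to nine letters. Let $W_\epsilon:=(1-\epsilon)W+\epsilon W'$, where $W'$ is a positive invertible stochastic matrix. The determinant of $W_\epsilon$ is a nonzero polynomial in $\epsilon$, so $W_\epsilon$ satisfies the hypotheses of Theorem~\ref{thm:rank} for all small $\epsilon>0$. By \eqref{eq:ML}, the perturbation increases $\Ksc$ by at most $-\log(1-\epsilon)$. By the triangle inequality, it changes $G_\rho\ge1$ by at most $9\epsilon$, uniformly in $\rho$. The gap therefore persists for small $\epsilon$.

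\subsection{A gap arbitrarily close to capacity}
The rank condition is also needed. We construct a positive channel in which correlations across time cancel at the output, yet increase the variance of the information density.

Sender 1 has input $(U_1,B)\in\mathbb Z_3\times\{0,1\}$, and sender 2 has input $U_2\in\mathbb Z_3$. The output is $(Z,\tilde B)$. The letter $Z$ is a copy of $U_1$ with probability $\frac14$, a copy of $U_2$ with probability $\frac14$, and uniform otherwise. Independently, $\tilde B$ is $B$ flipped with probability $\epsilon_{U_1-U_2}\in(0,\frac12)$. Let $\omega:=e^{2\pi\mathrm i/3}$, $\zeta:=e^{\pi\mathrm i/3}$, and
\begin{equation*}
g(j):=\tfrac1{32}\operatorname{Re}(\zeta\omega^j).
\end{equation*}
Choose the three flip probabilities so that each row of $W$ has entropy $1.3-g(u_1-u_2)$. This is possible because the entropy of $Z$ given the inputs lies between $0.86$ and $1.03$.

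For independent inputs, put $a_i:=\E\omega^{U_i}$. Then $\E\omega^Z=(a_1+a_2)/4$. With $C:=\log6-1.3$, Pinsker's inequality gives
\begin{align*}
&32\big(C-I(X;Y)\big)\ge|a_1+a_2|^2-\operatorname{Re}(\zeta a_1\bar a_2)\\
&\qquad\ge|a_1|^2+|a_2|^2-\sqrt3\,|a_1||a_2|,
\end{align*}
since $|2-\zeta|=\sqrt3$. Uniform inputs attain $C$, so $C$ is the sum capacity. Every maximizer makes $U_1$, $U_2$ and the output uniform. All maximizers therefore give the same variance $\sigma^2$ of the information density.

Take $\rho_1=\rho_2=t$. Since $W$ is positive, Taylor expansion gives, uniformly in $P$,
\begin{equation}
\log G_\rho(P,W)=t\,\E\imath+\tfrac12t^2\operatorname{Var}\imath+O(t^3),
\label{eq:taylor}
\end{equation}
where $\imath$ is the information density of $(X,Y)\sim P\times W$. As $t\to0$, maximizers of the left side approach the set of sum-capacity-achieving laws. Hence
\begin{equation*}
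\log G_\rho(W)\le tC+\tfrac12t^2\sigma^2+o(t^2).
\end{equation*}

Over two channel uses, let the bits be independent and uniform. Give $(U_1,U_1')$ the law $\frac19(1+\frac12\operatorname{Re}\omega^{u+u'})$, and give $(U_2,U_2')$ the law $\frac19(1-\frac12\operatorname{Re}\omega^{u+u'})$. Call this input $\bar P$. The two perturbations cancel in the law of $(Z,Z')$, so the output pair is uniform. The information density is then the sum of the two single-letter densities. Each has mean $C$ and variance $\sigma^2$, and their covariance is
\begin{equation*}
\E\,g(U_1-U_2)g(U_1'-U_2')=\frac{\operatorname{Re}\zeta^2}{2\cdot32^2}\cdot\frac14\cdot\Big(-\frac14\Big)>0.
\end{equation*}
By \eqref{eq:taylor} applied to $W^2$, we have $G_\rho(\bar P,W^2)>G_\rho(W)^2$ for all small $t>0$.

Finally, let $Q$ be the tilted law of $\bar P$, and put $R:=\frac12r(Q)$. Applying Lemma~\ref{lem:ach} and \eqref{eq:identity} to $W^2$ gives
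\begin{align*}
\Ksc(R)&\le\tfrac12\Delta(Q)\le\rho\cdot R-\tfrac12\log G_\rho(\bar P,W^2)\\
&<\rho\cdot R+E(\rho)\le\KDK(R).
\end{align*}
As $t\to0$, $Q$ tends to $\bar P\times W^2$, so $R$ tends to a point of $\cC$.

\section{Concluding Remarks}
For a single sender, Arimoto's bound single-letterizes at every rate. With several senders, it does so whenever the dependence in the tilted law can be removed by degrading the output. For positive channels of full row rank this is possible at all small tilts, which determines the exponent around the whole capacity region. For two-sender histogram channels it is possible at every tilt, and the exponent is determined up to and beyond the critical rates.

We have not determined the exponent of a general MAC, and the last two examples show that \eqref{eq:KDK} is not the general answer. Our results also leave open whether Theorem~\ref{thm:rank} holds for full-rank channels with zero entries, and whether Theorem~\ref{thm:hist}(c) extends to three or more senders.

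\begin{thebibliography}{99}
\bibitem{ElGamalKim} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{Arimoto} S.~Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~3, pp. 357--359, 1973.
\bibitem{Omura} J.~K. Omura, ``A lower bounding method for channel and source coding probabilities,'' \emph{Inf. Control}, vol.~27, no.~2, pp. 148--177, 1975.
\bibitem{DK} G.~Dueck and J.~K\"orner, ``Reliability function of a discrete memoryless channel at rates above capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, pp. 82--85, 1979.
\bibitem{JT} H.~Joudeh and V.~Y.~F. Tan, ``On the tightness of Omura's strong converse exponent and critical rates above capacity,'' arXiv:2610.05791, 2026.
\bibitem{Dueck} G.~Dueck, ``The strong converse to the coding theorem for the multiple-access channel,'' \emph{J. Combin. Inform. Syst. Sci.}, vol.~6, pp. 187--196, 1981.
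\bibitem{Ahlswede} R.~Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,'' \emph{J. Combin. Inform. Syst. Sci.}, vol.~7, pp. 216--230, 1982.
\bibitem{Kosut} O.~Kosut, ``A second-order converse bound for the multiple-access channel via wringing dependence,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~6, 2022.
\bibitem{Second} ``Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels,'' arXiv:2612.18352, 2026.
\bibitem{AP} G.~Ajjanagadde and Y.~Polyanskiy, ``Adder MAC and estimates for R\'enyi entropy,'' in \emph{Proc. Allerton Conf. Commun., Control, Comput.}, 2015.
\bibitem{Ozarow} L.~Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, no.~10, pp. 1909--1921, 1980.
\bibitem{HW} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp. 44--53, 1989.
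\bibitem{EGC} A.~El~Gamal and T.~M. Cover, ``Achievable rates for multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~6, pp. 851--857, 1982.
\bibitem{CPC} P.~Cuff, H.~Permuter, and T.~M. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp. 4181--4206, 2010.
\bibitem{PV} Y.~Polyanskiy and S.~Verd\'u, ``Arimoto channel coding converse and R\'enyi divergence,'' in \emph{Proc. Allerton Conf. Commun., Control, Comput.}, 2010, pp. 1327--1333.
\bibitem{Braunstein} S.~L. Braunstein, C.~M. Caves, R.~Jozsa, N.~Linden, S.~Popescu, and R.~Schack, ``Separability of very noisy mixed states and implications for NMR quantum computing,'' \emph{Phys. Rev. Lett.}, vol.~83, pp. 1054--1057, 1999.
\bibitem{CW} S.-C. Chang and J.~K. Wolf, ``On the $T$-user $M$-frequency noiseless multiple-access channel with and without intensity information,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, pp. 41--48, 1981.
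\bibitem{Berg} C.~Berg, ``On powers of Stieltjes moment sequences, I,'' \emph{J. Theoret. Probab.}, vol.~18, pp. 871--889, 2005.
\bibitem{ZB} Z.~Zhang and T.~Berger, ``New results in binary multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~4, pp. 502--521, 1987.
\end{thebibliography}

\end{document}
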